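# A Sharp Cube-Root Converse for Root-n Learning of the Optimal F-measure Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal F-measure threshold can be learned from $n$ examples at rate $\widetilde O(n^{-1/2})$ if the posterior probability can be learned at rate $O(n^{-1/2})$. We determine how much of this condition is necessary. Consider any class of posteriors on a countable domain with two reference points of known posterior, and suppose that the threshold can be learned at rate $\widetilde O(n^{-1/2})$ uniformly over distributions whose positive rate is bounded below. We prove that the posterior, clipped to a compact subinterval of $(0,1/2)$, can then be learned in probability at rate $\widetilde O(n^{-1/3})$, provided that the learner may return two guesses per example. One guess suffices for convex classes and for generalized linear models with a convex parameter set. Examples show that the exponent $1/3$ cannot be improved with any fixed number of guesses, and that in general one guess does not even give consistency. The results are information-theoretic.

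## 1 Introduction

The F-measure is maximized by thresholding the posterior probability $\eta(x)=\Pr(y=1\mid x)$ at a level $\theta_*$ equal to half of the best F-measure [20]. Liu, Zhang, Zhou and Yang [14] gave an online algorithm, FOFO, that learns $\theta_*$ at rate $\widetilde O(n^{-1/2})$. They assume that $\eta$ is learned in the supremum norm at rate $O(n^{-1/2})$, and they describe this rate as the minimal assumption for their conclusion.

This raises a question that does not depend on the algorithm. **If the single number $\theta_*$ can be learned at the root-$n$ rate, how well must one be able to learn the function $\eta$?** The answer limits how far the assumption of [14] can be relaxed. The difficulty is that the class of posteriors is arbitrary, and a threshold learner may never form an estimate of $\eta$.

We work on a countable domain with two reference points whose posteriors are known. We clip $\eta$ to a compact subinterval of $(0,1/2)$, recalling that $\theta_*\le 1/2$. Section 5 shows that neither the reference points nor the clipping can simply be dropped. Our contributions are as follows.

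- For every class of posteriors in this setting, distribution-free root-$n$ learning of the threshold implies that the clipped posterior can be learned in probability at rate $\widetilde O(n^{-1/3})$ with **two guesses**. For convex classes and their images under a continuous monotone link, one guess is enough.
- The exponent $1/3$ is optimal for every fixed number of guesses. In particular, a root-$n$ posterior is not necessary for a root-$n$ threshold.
- The number two is optimal. Some classes have a root-$n$ threshold although no single guess of the posterior is uniformly consistent.

Table 1: Relations between learning the posterior and learning the threshold.

| | Hypothesis | Conclusion |
|---|---|---|
| [4] | true posterior | threshold converges |
| [14] | posterior at rate $n^{-1/2}$, supremum norm | threshold at rate $\widetilde O(n^{-1/2})$ |
| [5] | posterior at pointwise rate $\varepsilon_n$ | threshold at rate $\varepsilon_n+n^{-1/2}$ |
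| This work | threshold at rate $\widetilde O(n^{-1/2})$, two reference points | clipped posterior at rate $\widetilde O(n^{-1/3})$, two guesses, sharp exponent |

## 2 Related Work

Analyses of plug-in F-measure optimization proceed from the posterior to the threshold [4, 5, 14]. Recent extensions to linear-fractional metrics also contain a term for the posterior error [6, 12]. Kotłowski, Wydmuch and Dembczyński [12] prove an $\Omega(n^{-1/2})$ regret bound for regularized precision with a known posterior. These results give no necessary condition on learning the posterior.

Estimating a functional can be easier than learning the underlying function, as with the $L_1$ norm [13] and the noise level of a linear model [10]. In the other direction, Vadhan [18] and Kothari and Livni [11] turn refutation algorithms into classifiers at a polynomial cost in sample size. These are the closest predecessors of our reduction that we know. Here the target is a real-valued posterior, a second guess is unavoidable, and the exponent is exact. Regression with several guesses was characterized by Pabbaraju and Sarmasarkar [15] when the real-valued target is observed. Our learner sees only a Bernoulli label.

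The proof borrows several tools:

- the second-moment method for testing [9];
- the counting of subcubes in [1], with the halving argument of [2];
- the one-inclusion predictor [7], applied to partial labelings as in [2];
- the enumeration of labelings of an unlabeled sample [8];
- an entropy pigeonhole argument of the kind used in [16].

Our monotone example combines two classical facts: the cube-root rate of isotonic regression [3] and uniform convergence of the empirical F-measure [19]. The main new result is the converse, which shows that this example is extremal.

## 3 Preliminaries and Notations

Fix $\kappa\in(0,1/8]$. The letters $C$ and $c$ denote positive constants that depend only on $\kappa$. Let $[u]_\kappa$ be the point of $[\kappa,1/2-\kappa]$ nearest to $u$.

Let $\mathcal X$ be a countable set with two reference points $x_-,x_+$. A *model* is a nonempty set $\mathcal H$ of functions $\eta:\mathcal X\to[0,1]$ with $\eta(x_-)=\kappa/4$ and $\eta(x_+)=1$. It is *link-convex* if, away from the reference points, it equals $\{\varphi\circ g:g\in\mathcal G\}$, where $\mathcal G$ is a convex set of real functions and $\varphi:\mathbb R\to[0,1]$ is continuous and nondecreasing. The logistic model with a convex parameter set is an example.

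Examples are i.i.d., with $x\sim\mu$ and $y\mid x\sim\mathrm{Bernoulli}(\eta(x))$. Learners know $\mathcal H$ but neither $\mu$ nor $\eta$, and they may randomize. Let $\pi=\mathbb E\,\eta(x)$. When $\pi>0$, the optimal threshold $\theta_*$ is the unique root [20] of
$$q(\theta)=\mathbb E\,\psi_\theta(\eta(x)),\qquad \psi_\theta(u)=\theta u-(u-\theta)_+ .$$
For $\theta,u\in[0,1]$, the function $\psi_\theta(u)$ is bounded by one in absolute value and is 1-Lipschitz in $u$. The slopes of $q$ lie in $[\pi,2]$. Hence $q(\theta)$ has the sign of $\theta-\theta_*$, and
$$|q(\theta)|/2\le|\theta-\theta_*|\le|q(\theta)|/\pi. \tag{1}$$

**Definition 1.** *Let $K\ge1$. The threshold is $(K,n)$-learnable in $\mathcal H$ if, for each $m\le n$, some estimator based on $m$ examples satisfies $\mathbb E|\widehat\theta-\theta_*|\le K/\sqrt m$ for all $\eta\in\mathcal H$ and all $\mu$ with $\pi\ge\kappa/8$.*

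A *$J$-guess learner* maps $n$ examples and a point $x$ to a nonempty set $\Lambda(x)$ of at most $J$ numbers. Probabilities concerning such a learner are over the sample, its randomness, and a fresh $x\sim\mu$.

The reference points let us move the threshold. Put $\Theta=[\kappa/2,1/2-\kappa/2]$ and $\omega=\kappa^2/16$. For $\theta\in\Theta$ we have $\psi_\theta(\kappa/4)\ge2\omega$ and $\psi_\theta(1)\le-2\omega$. Let $\rho$ be a measure on $\mathcal X$ of mass at most $\omega$, and let $|\lambda|\le\omega$. We can divide the missing mass between $x_-$ and $x_+$ to obtain a marginal with $\pi\ge\kappa/8$ and
$$q(\theta)=\int\psi_\theta(\eta)\,d\rho-\lambda. \tag{2}$$
We call this the *completion of $\rho$ with offset $\lambda$*. The added masses depend only on $\theta$, $\lambda$ and the total mass of $\rho$.

## 4 From a Threshold Learner to a Posterior Learner

Throughout this section, $n\ge3$, $\delta\in(0,1)$, and the threshold is $(K,n)$-learnable in $\mathcal H$. Set
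$$\ell=\lceil\log_2n\rceil+1,\qquad \alpha=\frac{\delta}{4\ell},\qquad t=AK^2\Big(\frac{\log n}{\delta}\Big)^{11}n^{-1/3},\qquad r=\frac{16t}{\kappa},$$
where $A=A(\kappa)$ is a sufficiently large constant, chosen last. We assume $t\le1$, since otherwise our main theorem is trivial. Let $G=\{0,1/n,\dots,1\}$, and let $\bar u$ denote $u$ rounded down to $G$.

Suppose that, after some data, three separated values of $\eta(x)$ remain plausible. Two of them may be only $t$ apart while the third is at a larger distance $v$. We show that about $v/t^2$ bits of advice rule out the distant value at many points. The threshold learner can check such advice at a cost of about $v^{-2}$ examples per bit. The total cost is $1/(t^2v)\le t^{-3}$ at every scale, which is the source of the cube root.

The next definition describes the three values. Put $L_0=128/\kappa$ and $L=2(L_0+3)/\kappa$.

**Definition 2.** *Let $v\in\{t,2t,4t,\dots\}$ with $v\le\kappa/32$, and let $s\in\{-1,1\}$. A frame of type $(v,s)$ consists of a level $\theta\in v\mathbb Z$ within distance $v$ of $[\kappa,1/2-\kappa]$ and nonempty sets $\mathrm{Near},\mathrm{Mid},\mathrm{Far}\subseteq G$. We require $\mathrm{Mid}\subseteq[\kappa,1/2-\kappa]$ and, writing $z(u)=s(u-\theta)$,*
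$$-L_0v\le z(a)\le z(b)-t,\qquad z(b)\le0,\qquad 4v\le z(a')\le L_0v$$
*for all $a\in\mathrm{Near}$, $b\in\mathrm{Mid}$ and $a'\in\mathrm{Far}$.*

There are at most $2\ell$ types, and each type has at most $1/v$ possible levels.

Each frame has an enlarged far set $\mathrm{High}=\{u\in G:v\le z(u)\le Lv\}$ and a test function $f$. As a function of $z$, it is zero up to $2v$ and rises linearly to one at $3v$. If $(L_0+3)v\le\kappa/2$, it stays at one until $(L_0+1)v$, falls linearly to zero at $(L_0+2)v$, and is zero thereafter. Otherwise it stays at one for all $z\ge3v$, and in that case $Lv>1$. As a function of $u$, it has all its knots in $\Theta$. Since $1/n\le v$,
$$\mathbb I[\bar u\in\mathrm{Far}]\le f(u)\le\mathbb I[\bar u\in\mathrm{High}]. \tag{3}$$

Call a law $\nu$ on $G$ *$J$-spread* if $\nu\{u:\operatorname{dist}([u]_\kappa,\Lambda)>3r\}>\delta$ for every nonempty set $\Lambda$ of at most $J$ clipped grid points.

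**Lemma 1.** *If $\nu$ is 1-spread, some frame has $\nu(\mathrm{Near})\ge\alpha$ and $\nu(\mathrm{Far})\ge\alpha$. If $\nu$ is 2-spread, we can also require $\nu(\mathrm{Mid})\ge\alpha$.*

Now suppose that every point $x$ of a set $B\subseteq\mathcal X$ carries a frame of one common type $(v,s)$. For $\eta\in\mathcal H$, the *symbol* of $x$ is $0$ if $\bar\eta(x)\in\mathrm{Near}_x$, is $1$ if $\bar\eta(x)\in\mathrm{High}_x$, and is $*$ otherwise. For finite $Z\subseteq B$, let $\mathcal P(Z)\subseteq\{0,1\}^Z$ be the set of symbol patterns without $*$ that members of $\mathcal H$ produce on $Z$.

**Lemma 2.** *Let $|Z|\le n$. Suppose that $\mathcal H$ is link-convex, or that some $h\in\mathcal H$ has $\bar h(x)\in\mathrm{Mid}_x$ for all $x\in Z$. Then $\mathcal P(Z)$ has VC dimension at most*
$$d_v=\lceil CK^4v\,t^{-2}\log^2n\rceil .$$

The last lemma uses the threshold learner as a subroutine. For $U\subseteq B$, define
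$$\Gamma(U)=\int_U\big(\alpha-f_x(\eta(x))\big)\,d\mu(x).$$

**Lemma 3.** *Let $\tau\in(0,1)$, $k\ge1/v$ and $m=\lceil(K\log n/(\tau v))^2\rceil\le n$. For any fixed family of at most $3^k$ subsets of $B$, there are estimates based on $N\ge mk/\tau^2$ examples such that $\mathbb E\max_U|\widehat\Gamma(U)-\Gamma(U)|\le C\tau$ for all $\mu$ and all $\eta\in\mathcal H$.*

## 5 Convergence and Optimality Results

We now state the converse and the examples that match it. All proofs are in the supplement.

**Theorem 1 (Cube-Root Converse).** *Let $n\ge3$ and $\delta\in(0,1)$. If the threshold is $(K,n)$-learnable in a model $\mathcal H$, then some two-guess learner based on $n$ examples satisfies*
$$\Pr\Big[\operatorname{dist}\big([\eta(x)]_\kappa,\Lambda(x)\big)>CK^2\Big(\frac{\log n}{\delta}\Big)^{11}n^{-1/3}\Big]\le\delta$$
*for every $\mu$ and every $\eta\in\mathcal H$. If $\mathcal H$ is link-convex, a one-guess learner has the same guarantee.*

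**Remark:** The constant does not depend on $\mathcal H$ or $\mathcal X$. Since $K$ may grow with $n$, a threshold rate of $\widetilde O(n^{-1/2})$ gives a posterior rate of $\widetilde O(n^{-1/3})$, even with $\delta=1/\log n$. Conversely, a model in which no such posterior learner exists admits no algorithm with the threshold rate of FOFO, whatever its time and memory. We do not claim that the condition is sufficient.

In the next two results, $\mathcal X=\mathbb N\cup\{x_-,x_+\}$. On $\mathbb N$ the posteriors lie in $[1/8,3/8]$, where clipping has no effect.

**Theorem 2 (The Exponent Is Optimal).** *Let $\mathcal H$ consist of the nondecreasing functions $\mathbb N\to[1/8,3/8]$. Its threshold is $(C,n)$-learnable for every $n$. For every $J$-guess learner there are $\mu$ on $\mathbb N$ and $\eta\in\mathcal H$ such that*
$$\Pr\Big[\operatorname{dist}(\eta(x),\Lambda(x))>\frac{n^{-1/3}}{128J}\Big]\ge\frac12 .$$

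**Remark:** This model is convex, so both parts of Theorem 1 have the optimal exponent. No learner satisfies the posterior assumption of [14] uniformly over this model.

**Theorem 3 (Two Guesses Are Needed).** *Let $\mathcal H$ consist of all functions $\mathbb N\to\{1/4,1/3\}$. Its threshold is $(C,n)$-learnable for every $n$, in one pass with four counters. For every one-guess learner there are $\mu$ on $\mathbb N$ and $\eta\in\mathcal H$ such that its error is at least $1/24$ with probability at least $0.45$.*

**Remark:** Without clipping, Theorem 1 fails for the class $[1/2,1]^{\mathbb N}$. The function $\psi_\theta$ is affine on $[1/2,1]$ for $\theta\le1/2$, so the estimator of Theorem 3 applies. Without reference points, it fails for $[0.25,0.3]^{\mathbb N}$, where $\theta_*=\pi/(1+\pi)$. In both classes, independent uniform values on a large support defeat any fixed number of guesses.

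## 6 Conclusions

For models with two reference points, root-$n$ learning of the optimal threshold forces cube-root learning of the clipped posterior, in probability and up to a two-way ambiguity. The exponent and the number of guesses are both optimal. The learner comes from a minimax argument and need not be efficient, and we have not optimized the powers of $\log n$ and $\delta$. We leave open whether the same rate holds for the expected distance to the two guesses.

# Supplementary Material

## A Missing Proofs

### A.1 Proof of Lemma 1

For $1\le i\le\ell$, let
$$a_i=\min\{u\in G:\nu([0,u])\ge i\alpha\},\qquad a_i'=\max\{u\in G:\nu([u,1])\ge i\alpha\}.$$
Each of $[a_i,a_{i+1}]$ and $[a'_{i+1},a'_i]$ has mass at least $\alpha$. The mass outside $[a_\ell,a'_\ell]$ is less than $\delta/2$.

Let $I$ be the set of grid points $u$ with $[a_\ell]_\kappa+r<[u]_\kappa<[a'_\ell]_\kappa-r$. Since clipping is monotone and 1-Lipschitz,
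$$I\subseteq[\kappa,1/2-\kappa]\cap(a_\ell+r,\,a'_\ell-r).$$
If $\nu$ is 1-spread, trying the guess $[a_\ell]_\kappa$ gives $[a'_\ell]_\kappa-[a_\ell]_\kappa>3r$, so $I$ is nonempty. If $\nu$ is 2-spread, trying the two guesses $[a_\ell]_\kappa,[a'_\ell]_\kappa$ gives $\nu(I)>\delta/2$.

The widths $D_i=a'_i-a_i$ are nonincreasing and lie in $[2r,1]$. As $2^{\ell-1}\cdot2r>1$, some $i<\ell$ has $D_i\le2D_{i+1}$. Put $D=D_{i+1}$. Since $\kappa D/32\ge t$, we can choose $v\in\{t,2t,\dots\}$ with $\kappa D/64<v\le\kappa D/32$.

Cut $I$ at the midpoint of $[a_{i+1},a'_{i+1}]$, and let $\mathrm{Mid}$ be a nonempty part of largest mass. In the 2-spread case its mass exceeds $\delta/4\ge\alpha$.

Suppose that it is the lower part. Take $s=1$, $\mathrm{Near}=G\cap[a_i,a_{i+1}]$ and $\mathrm{Far}=G\cap[a'_{i+1},a'_i]$. Let $\theta$ be the least multiple of $v$ that is at least $\max\mathrm{Mid}$. Then Near lies more than $r\ge t$ below Mid, and Far lies at least $D/2-v\ge4v$ above $\theta$. All three sets are within $D_i\le2D<L_0v$ of $\theta$. If Mid is the upper part, use the mirror construction with $s=-1$. ∎

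### A.2 Proof of Lemma 2

Suppose that $\mathcal P(Z)$ shatters $x_1,\dots,x_d$. None of these is a reference point.

**Step 1: a center.** We claim that some $h\in\mathcal H$ has $b_i:=\bar h(x_i)\in\mathrm{Mid}_{x_i}$ for all $i$. Only the link-convex case needs proof.

Choose any $b_i\in\mathrm{Mid}_{x_i}$. Values with symbols 0 and 1 lie strictly on opposite sides of $b_i$, so $b_i=\varphi(\gamma_i)$ for some $\gamma_i$. By shattering, the restriction of $\mathcal G$ to $x_1,\dots,x_d$ has a point in each open orthant around $\gamma=(\gamma_i)$. No hyperplane strictly separates $\gamma$ from these $2^d$ points, so $\gamma$ lies in their convex hull. Convexity of $\mathcal G$ gives $h$.

**Step 2: an exact cube.** Choose one rounded function for each of the $2^d$ patterns, giving a family $\mathcal F\subseteq G^d$. A *cube* of a subfamily consists of a set of coordinates and pairs $(a_i,a'_i)\in\mathrm{Near}_{x_i}\times\mathrm{High}_{x_i}$ on it, such that the projection of the subfamily contains $\prod_i\{a_i,a'_i\}$.

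Let $W(\mathcal F')$ count the cubes of $\mathcal F'$, including the zero-dimensional cube when $\mathcal F'\ne\emptyset$. If $d_0$ is the largest dimension of a cube of $\mathcal F$, then $W(\mathcal F)\le(d|G|^2+1)^{d_0}$.

Write $\mathcal F'_{i,u}$ for the members of $\mathcal F'$ whose $i$th coordinate is $u$. For $a\in\mathrm{Near}_{x_i}$ and $a'\in\mathrm{High}_{x_i}$,
$$W(\mathcal F')\ge W(\mathcal F'_{i,a})+W(\mathcal F'_{i,a'}).$$
Indeed, the cubes counted on the right avoid coordinate $i$, and each cube counted twice extends to that coordinate. Hence all values $u$ with $W(\mathcal F'_{i,u})>W(\mathcal F')/2$ have the same symbol.

We encode a member of $\mathcal F$ by scanning its coordinates, starting with $\mathcal F'=\mathcal F$. At each coordinate we predict this common symbol, or 0 if there is no such value. After a mistake we record the coordinate $i$ and its value $u$, and replace $\mathcal F'$ by $\mathcal F'_{i,u}$.

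Each mistake reduces $W$ by a factor of at least two, and $W$ stays at least one. The records determine the symbol pattern, so $2^d\le(d|G|+1)^{\log_2W(\mathcal F)}$. As $d\le n$, this gives
$$d\le Cd_0\log^2n. \tag{4}$$

**Step 3: the cube is small.** Among the coordinates of a largest cube, some $e\ge vd_0$ share a level $\theta$. Keep these and index them by $1,\dots,e$. By (4), it suffices to prove $e\le CK^4v^2/t^2$. Suppose instead that $e\ge C_2K^4v^2/t^2$ for a sufficiently large constant $C_2$.

Put
$$p_i=\frac{|b_i-a_i|}{|a'_i-a_i|}\ \ge\ p:=\frac{t}{2Lv},\qquad \rho_i=\frac{\omega p}{e\,p_i}.$$
Give $x_i$ mass $\rho_i$, and complete this measure with offset $\sum_i\rho_i\psi_\theta(b_i)$. Independently for each $i$, let $u_i=a'_i$ with probability $p_i$ and $u_i=a_i$ otherwise. Then $\xi_i=u_i-b_i$ satisfies
$$\mathbb E\xi_i=0,\qquad|\xi_i|\le2Lv,\qquad\mathbb E\xi_i^2\le p_i(2Lv)^2.$$

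We first compare the posteriors $b$ and $u$ themselves. By (2), $q_b(\theta)=0$ and $q_u(\theta)=\sum_i\rho_i(\psi_\theta(u_i)-\psi_\theta(b_i))$. The function $\psi_\theta(\cdot)$ is an affine function minus $(z(\cdot))_+$, for either sign $s$. Therefore
$$\mathbb Eq_u(\theta)=-\sum_i\rho_ip_iz(a'_i)\le-\Delta,\qquad\Delta:=\omega pv=\frac{\omega t}{2L}.$$
Also,
$$\operatorname{Var}q_u(\theta)\le\sum_i\rho_i^2p_i(2Lv)^2\le \frac{C\Delta^2v}{te}.$$
Since $v\ge t$, Chebyshev's inequality gives $q_u(\theta)\le-\Delta/2$ with probability at least $0.99$.

Take $m=\lceil(160K/\Delta)^2\rceil\le CK^2/t^2$. For large $A$ we have $m\le n/100$. Let $\xi'$ be an independent copy of $\xi$. The $\chi^2$-divergence of the mixture over $u$ of the $m$-sample laws from the law under $b$ satisfies
$$1+\chi^2=\mathbb E\Big(1+\sum_i\frac{\rho_i\xi_i\xi'_i}{b_i(1-b_i)}\Big)^m\le\prod_i\mathbb E\exp(Y_i),\qquad Y_i=\frac{m\rho_i\xi_i\xi_i'}{b_i(1-b_i)}.$$
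Here $\mathbb EY_i=0$. Because $b_i(1-b_i)\ge\kappa/2$,
$$|Y_i|\le\frac{Cmv^2}{e}\le\frac C{C_2},\qquad\sum_i\mathbb EY_i^2\le\frac{Cm^2t^2v^2}{e}\le\frac C{C_2}.$$
We use $\exp(y)\le1+y+y^2$ for $|y|\le1$. For large $C_2$, the two laws are then within $0.01$ in total variation.

Now replace $b$ by $h$, and each $u$ by a member of $\mathcal H$ that rounds to it. Each sample law changes by at most $m/n\le0.01$ in total variation, and each $q(\theta)$ changes by at most $1/n$. For large $A$, (1) shows that $\theta_*\le\theta+\Delta/16$ under $h$. It also shows that $\theta_*\ge\theta+3\Delta/16$ with probability at least $0.99$ under the mixture.

By Definition 1 and Markov's inequality, the event $\widehat\theta>\theta+\Delta/8$ has probability at most $0.1$ under $h$ and at least $0.89$ under the mixture. These laws are within $0.03$ in total variation, which is a contradiction. ∎

### A.3 Proof of Lemma 3

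**Step 1: one test function.** Fix $\theta\in\Theta$ and any marginal $\mu$, and write $Q=\mathbb E\psi_\theta(\eta(x))\in[-1,1]$. For $\lambda\in[-1,1]$, the completion of $\omega\mu$ with offset $\omega\lambda$ has $q(\theta)=\omega(Q-\lambda)$. We can simulate $m$ examples from it using $m$ real examples, because the reference posteriors are known.

Let $V(\lambda)$ be the conditional probability, given the real examples, that the threshold estimator returns a value below $\theta$ on the simulated sample. By (1) and Markov's inequality,
$$\mathbb E\big|V(\lambda)-\mathbb I[\lambda<Q]\big|\le\min\Big\{1,\frac{2K}{\omega|Q-\lambda|\sqrt m}\Big\}.$$
Thus $-1+\int_{-1}^1V(\lambda)\,d\lambda$ estimates $Q$ with expected error at most $CK\log n/\sqrt m$. The label mean estimates $\pi$ with expected error at most $1/\sqrt m$.

A frame's test function is a constant plus a combination of $u$ and at most four functions $\psi_\theta(u)$ with $\theta\in\Theta$. The coefficients are $O(1/v)$. Consequently, under any marginal, $m$ examples give an estimate of $\mathbb Ef(\eta(x))$ with expected error at most $C\tau$. We truncate this estimate to $[0,1]$.

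**Step 2: many sets.** Fix $U$ and split it by level into at most $1/v$ cells $U_j$. All points of a cell have the same test function. Let $F_j=\mathbb E[f_x(\eta(x))\mid x\in U_j]$, and let $N_j$ count the examples in $U_j$.

Divide these examples, in order, into $\lfloor N_j/m\rfloor$ batches of size $m$. Apply Step 1 to each batch to obtain an estimate $\widehat F$, and set
$$\widehat\Gamma(U)=\frac mN\sum_{\text{batches}}(\alpha-\widehat F).$$
There are four sources of error.

1. The sum $\sum_j(N_j/N)(\alpha-F_j)$ is an average of $N$ independent bounded variables with mean $\Gamma(U)$.
2. Examples left out of the batches contribute at most $m/(vN)$.
3. Given the cell memberships, each batch is an i.i.d. sample from its cell. The conditional biases therefore contribute at most $C\tau$.
4. Given the cell memberships, the batches are independent. Their centered contribution is sub-Gaussian with variance proxy $O(m/N)$, by Hoeffding's lemma.

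The sub-Gaussian maximal inequality over the at most $3^k$ sets gives
$$\mathbb E\max_U|\widehat\Gamma(U)-\Gamma(U)|\le C\tau+\frac m{vN}+C\sqrt{\frac{mk}N}\le C\tau.\qquad∎$$

### A.4 Proof of Theorem 1

Let $J=1$ in the link-convex case and $J=2$ otherwise. Write $u=\bar\eta(x)$ for the rounded posterior at the test point. We find a learner with
$$\Pr[\operatorname{dist}([u]_\kappa,\Lambda(x))>3r]\le2\delta. \tag{5}$$
Undoing the rounding and replacing $\delta$ by $\delta/2$ then proves the theorem.

**Step 1: reduction to a prior.** Consider randomized rules whose guesses are clipped grid points. They form a countable product of finite-dimensional simplices, which is compact and convex. For each $(\mu,\eta)$, the probability in (5) is affine in the rule, and it is continuous by dominated convergence.

By the minimax theorem [17], it suffices to prove (5) on average over an arbitrary finitely supported prior on $(\mu,\eta)$, using a rule that may depend on the prior. From now on, probabilities include this prior.

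**Step 2: a block that carries little information.** Put $\tau=c\alpha^4$ for a sufficiently small $c$, and let $R=\lceil\log(n+1)/\tau^2\rceil$. Split the sample into $R$ blocks of size $\lfloor n/R\rfloor$, and let $\mathcal D_j$ denote the first $j$ blocks.

The entropy of $u$ is at most $\log(n+1)$. By the chain rule, some $0\le j<R$ satisfies $I(u;\mathcal D_{j+1}\mid x,\mathcal D_j)\le\tau^2$. Let $\nu_x$ be the law of $u$ given $(x,\mathcal D_j)$. Pinsker's and Jensen's inequalities give
$$\big|\Pr[E,\ u\in Y]-\mathbb E[\mathbb I_E\,\nu_x(Y)]\big|\le\tau \tag{6}$$
whenever the event $E$ is determined by $(x,\mathcal D_{j+1})$ and the set $Y\subseteq G$ is determined by $(x,\mathcal D_j)$.

The learner returns the best $J$ guesses for $\nu_x$. It satisfies (5) if $\nu_x$ is $J$-spread with probability at most $\delta$. Suppose that this probability exceeds $\delta$.

Assign a frame to each $J$-spread law by Lemma 1. Some type $(v,s)$ occurs with probability at least $\delta/(2\ell)\ge\alpha$. Fix this type, and let $B$ be the set of points that receive it. The set $B$ and its frames are determined by $\mathcal D_j$.

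**Step 3: a small family of candidate sets.** We use the one-inclusion theorem [7] in the following form. If $\mathcal P\subseteq\{0,1\}^Z$ has VC dimension at most $d$, there is a rule that predicts each coordinate from the others and, for every pattern in $\mathcal P$, errs on at most $d$ coordinates.

Let $k=\lceil d_v/\tau\rceil$. Taking $C\ge1$ in Lemma 2, we have $k\ge v/t^2\ge1/v$. Let $x_1,\dots,x_k$ be the first $k$ points of block $j+1$, and put $T=(x,x_1,\dots,x_k)$. Step 5 checks that the block is long enough.

We define a set $S(T)$ of points of $T$ that lie in $B$.

- If $J=1$, take all such points.
- If $J=2$, consider the subsets on which some $h\in\mathcal H$ has all its rounded values in the respective sets Mid. Take one that covers the most entries of $T$, counted with multiplicity. Break ties by a fixed ordering of the finite subsets of $\mathcal X$.

In both cases $S(T)$ is symmetric in the entries of $T$, and Lemma 2 applies to all its subsets. We also have
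$$\Pr[x\in S(T)]\ge\alpha^2. \tag{7}$$
For $J=1$ this follows from $\Pr[x\in B]\ge\alpha$. For $J=2$, the true $\eta$ is a candidate for $h$, and the entries of $T$ are i.i.d. given $(\mu,\eta,\mathcal D_j)$. Hence $\Pr[x\in S(T)]\ge\Pr[x\in B,\ u\in\mathrm{Mid}_x]\ge\alpha^2$.

For each $\sigma\in\{0,1,*\}^k$ we define $U_\sigma\subseteq B$ by deciding, for every possible $x$, whether it belongs. If $x\notin S(T)$, exclude it. Otherwise predict its symbol as follows.

- If $x=x_i$ for some $i$ with $\sigma_i\ne*$, predict the first such $\sigma_i$.
- If not, put $Z=\{x\}\cup\{x_i\in S(T):\sigma_i\ne*\}$ and apply a fixed one-inclusion rule for $\mathcal P(Z)$ to the labels $\sigma_i$. Predict 1 if these labels are inconsistent.

Include $x$ in $U_\sigma$ when the prediction is 0. This family of at most $3^k$ sets is determined by $\mathcal D_j$ and $x_1,\dots,x_k$.

Let $\sigma^*$ list the true symbols of $x_1,\dots,x_k$. Suppose that $x\in S(T)$ and that its symbol is not $*$. Then $Z$ consists of all points of $S(T)$ whose symbol is not $*$, a set that is symmetric in $T$. Repeated entries are predicted correctly, and at most $d_v$ other entries are mispredicted when left out. By exchangeability,
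$$\Pr[x\in S(T),\text{ its symbol is not }*,\text{ and }\sigma^*\text{ mispredicts it}]\le\frac{d_v}{k+1}\le\tau.$$

By (6) and (7), $\Pr[x\in S(T),\ u\in\mathrm{Near}_x]\ge\alpha^3-\tau$. It follows that
$$\Pr[x\in U_{\sigma^*}]\ge\alpha^3-2\tau,\qquad\Pr[x\in U_{\sigma^*},\ u\in\mathrm{High}_x]\le\tau.$$
The upper bound in (3) now gives $\mathbb E\,\Gamma(U_{\sigma^*})\ge\alpha^4-3\tau$.

**Step 4: the contradiction.** Apply Lemma 3 to the rest of block $j+1$, conditionally on $(\mu,\eta,\mathcal D_j,x_1,\dots,x_k)$. Let $\widehat U$ maximize $\widehat\Gamma$ among the sets $U_\sigma$. Then
$$\mathbb E\,\Gamma(\widehat U)\ge\alpha^4-C\tau.$$
On the other hand, $\widehat U$ is determined by $\mathcal D_{j+1}$, and $\nu_x(\mathrm{Far}_x)\ge\alpha$ on $B$. The lower bound in (3), followed by (6), gives
$$\mathbb E\,\Gamma(\widehat U)\le\alpha\Pr[x\in\widehat U]-\Pr[x\in\widehat U,\ u\in\mathrm{Far}_x]\le\tau.$$
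The two bounds are incompatible when the constant in $\tau=c\alpha^4$ is small enough.

**Step 5: the sample size.** With $m$ as in Lemma 3, the number of examples needed in a block is
$$k+\Big\lceil\frac{mk}{\tau^2}\Big\rceil\le\frac{CK^6\log^4n}{\tau^5t^2v}\le\frac{CK^6\log^4n}{\tau^5t^3}.$$
The $R$ blocks together therefore need at most
$$\frac{CK^6\log^5n}{\tau^7t^3}\le\frac{CK^6}{t^3}\Big(\frac{\log n}{\delta}\Big)^{33}=\frac{Cn}{A^3}$$
examples. This is at most $n$ for large $A$. It also gives $m\le n$ and $k+1\le n$, as Lemmas 2 and 3 require. ∎

### A.5 Proof of Theorem 2

Order $\mathcal X$ with $x_-$ first and $x_+$ last. Every posterior is then nondecreasing, so an optimal classifier is the indicator of an upper set $U$. Since $\theta_*$ is half the best F-measure,
$$\theta_*=\max_U\frac{\Pr(y=1,\ x\in U)}{\pi+\mu(U)}.$$
Estimate $\theta_*$ by the empirical version of this maximum, with $0/0=0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the numerators and denominators have expected uniform error $O(m^{-1/2})$ on $m$ examples. The true denominators are at least $\kappa/8$, and all ratios lie in $[0,1]$. The expected error is therefore at most $C/\sqrt m$.

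For the lower bound, let $M=\lceil n^{1/3}\rceil$ and let $\mu$ be uniform on $\{1,\dots,M\}$. Draw $w_1,\dots,w_M$ independently and uniformly from $[0,1]$. Set
$$\eta(i)=\frac18+\frac{i-1+w_i}{4M}\quad(i\le M),\qquad\eta(i)=\frac38\quad(i>M).$$

Fix the test point $i$ and all coordinates of $w$ except $w_i$. Compare the sample law with the reference law in which $w_i=0$. The likelihood ratio has second moment at most
$$\Big(1+\frac1M\cdot\frac{(4M)^{-2}}{7/64}\Big)^n\le\exp(4/7)<2.$$
Under the reference law, the guesses are independent of $w_i$. They come within $\varepsilon$ of $\eta(i)$ with probability at most $8JM\varepsilon$. By Cauchy–Schwarz, the same event has probability at most $4\sqrt{JM\varepsilon}$ under the true law.

Since $M\le2n^{1/3}$, this is at most $1/2$ for $\varepsilon=n^{-1/3}/(128J)$. Averaging gives the required $\eta$. ∎

### A.6 Proof of Theorem 3

Let $\chi_\theta$ be the affine function that agrees with $\psi_\theta$ at $1/4$ and $1/3$. Its slope is at most one in absolute value. For $x\in\mathbb N$ we have $\mathbb E[\chi_\theta(y)\mid x]=\psi_\theta(\eta(x))$, so
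$$q(\theta)=\mathbb E\big[\chi_\theta(y)\,\mathbb I[x\in\mathbb N]\big]+\mu(x_-)\psi_\theta(\kappa/4)+\mu(x_+)\psi_\theta(1).$$
This is a combination of four observable probabilities with bounded coefficients. Its empirical version on $m$ examples satisfies $\mathbb E\sup_{\theta\in[0,1/2]}|\widehat q(\theta)-q(\theta)|\le C/\sqrt m$. A minimizer $\widehat\theta$ of $|\widehat q|$ on $[0,1/2]$ has $|q(\widehat\theta)|\le2\sup|\widehat q-q|$, and (1) gives the threshold bound.

For the lower bound, let $\mu$ be uniform on $10n$ points of $\mathbb N$, and choose their posteriors independently and uniformly from $\{1/4,1/3\}$. With probability at least $0.9$, the test point is absent from the sample. Its posterior is then independent of the guess, and the guess is at least $1/24$ from one of the two possible values. The average failure probability is thus at least $0.45$, so some $\eta\in\mathcal H$ attains this bound. ∎
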